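\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Agg}{\mathrm{Agg}}

\begin{document}

\title{Weighted Majority over Finite Automata\\ Is Not Simple Backpropagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Macleod's \emph{The Unreasonable Effectiveness of Deep Learning} states that weighted majority over all $K$-state predictors can be calculated with $K^K+K$ quantities obeying the rules of ``simple backpropagation''. We cannot give a simpler proof at full strength, because the theorem is false. For every $K\ge2$ and every alphabet with at least two letters, a short argument gives a sequence on which the network errs infinitely often and weighted majority does not. We then prove what can be saved. The count alone holds trivially if arbitrary encodings are allowed. The network itself aggregates one-state predictors. Finally, for an alphabet of size $2\le q\le K$, the number of real quantities needed to calculate the vote shares with bounded arithmetic per letter is $K^{(q-1)K}e^{O(K)}$, and it exceeds $K^K+K$ whenever $q\ge3$.
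\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{weighted} vote over a large pool of predictors comes with an accuracy guarantee on every input, but it is expensive to calculate. If a small neural network made the same predictions, it would inherit the guarantee at a fraction of the cost. Macleod \cite{Mac} asserts that this happens for the pool of all $K$-state automata.

Let $A=\{0,\ldots,q-1\}$ with $q\ge2$. A predictor $\alpha$ reads a word over $A$ and guesses each letter before it arrives. Write $C_\alpha(x)$ for its number of correct guesses on the word $x$, and $E(\alpha)=|x|-C_\alpha(x)$ for its number of errors. Fix $\lambda>1$ and a pool of $N$ predictors. The following rule is due to Littlestone and Warmuth \cite{LW}; see also Vovk \cite{Vovk}.

\begin{definition}[Weighted majority]
After the word $x$, predictor $\alpha$ has weight $\lambda^{C_\alpha(x)}$. Let $Z(x)$ be the total weight. The \emph{vote} for a letter $a$ is the weight of the predictors that now guess $a$, and its \emph{share} $\pi_a(x)$ is this vote divided by $Z(x)$. The algorithm $\Agg$ guesses a letter of largest share, with ties broken in any way.
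\end{definition}

We recall the usual error bound and its proof. By definition,
\begin{equation}\label{eq:step}
Z(xa)=Z(x)\bigl(1+(\lambda-1)\pi_a(x)\bigr).
\end{equation}
The last factor is at most $\lambda$. When $\Agg$ errs, $\pi_a(x)\le1/2$ and the factor is at most $(1+\lambda)/2$. So after $t$ letters, for every $\alpha$ in the pool,
\[
\lambda^{t-E(\alpha)}\le Z\le N\lambda^t\Bigl(\frac{1+\lambda}{2\lambda}\Bigr)^{E(\Agg)},
\]
which gives
\begin{equation}\label{eq:bound}
E(\Agg)\le\frac{E(\alpha)\log\lambda+\log N}{\log\bigl(2\lambda/(1+\lambda)\bigr)}.
\end{equation}
We will show that the network of \cite{Mac} obeys no bound of this kind. That already refutes the asserted equivalence.

For some large pools the vote does simplify, as Helmbold and Schapire showed for the prunings of a decision tree \cite{HS}. Macleod and Gleeson \cite{MG} suggested that automata might allow something similar. For one fixed transition table it is classical to count letters separately at each state \cite{FMG}, and the matching factorisation of the weights is the correct part of the argument in \cite{Mac}. Our upper bound is a short form of that argument. Our lower bound borrows two ideas: measuring the dimension of a system by algebraic independence, from Sontag's realization theory \cite{Sontag}, and letting an automaton act on vectors with coordinate sum zero, as in the theory of transformation monoids \cite{Steinberg}. We know of no other proof or earlier correction of the theorem in \cite{Mac}.

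\section{Automata as Predictors}

We use the same pool as \cite{Mac}.

\begin{definition}[$K$-state predictor]
A predictor on the states $s_1,\ldots,s_K$ is given by
\begin{itemize}
\item a table $G$, which assigns to each letter a map from states to states;
\item a guess $p_i\in A$ for each state $s_i$;
\item an initial state.
\end{itemize}
In state $s_i$ it guesses $p_i$. It then reads a letter and moves according to $G$.
\end{definition}

From now on the pool is the set $\mathcal P$ of all $N=K^{qK}q^KK$ such predictors. For $\alpha\in\mathcal P$, let $\alpha\cdot x\in\mathcal P$ have the same table and guesses as $\alpha$, but start in the state that $\alpha$ reaches on $x$. Then
\begin{equation}\label{eq:add}
C_\alpha(xy)=C_\alpha(x)+C_{\alpha\cdot x}(y).
\end{equation}

\section{Counting Quantities}\label{sec:count}

The first half of Macleod's theorem addresses the following question.
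\begin{quotation}
\textbf{How many numbers must be stored to run weighted majority over $\mathcal P$?}
\end{quotation}
With no restriction on how they are used, one integer is enough. Start at $z=0$, and on the letter $a$ replace $z$ by $qz+a+1$. This encodes the input injectively, so every weight, share and prediction can be calculated from $z$. Read literally and on its own, the bound $K^K+K$ is therefore true.

This method saves no work, since it replays the whole input at each step. No model of calculation is specified in \cite{Mac}. The one below forbids replaying the arithmetic and includes the network proposed there.

\begin{definition}[Arithmetic algorithm]\label{def:arith}
An arithmetic algorithm with $d$ registers holds a vector $z(x)\in\mathbb R^d$ after each word $x$. It has a fixed finite list of rational maps with real coefficients. Each updated vector $z(xa)$, and the output after $x$, is obtained by applying to $z(x)$ a map from the list that is defined there. The choice of map may depend in any way on the input read so far.
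\end{definition}

This covers every program that applies a bounded number of the operations $+,-,\times,\div$ per letter to its registers and to finitely many constants. Branching is free, as is any discrete memory used to decide the branches. Since branching alone could select the winning letter, we ask such an algorithm to output the shares $\pi_a(x)$.

\section{Testing Backpropagation}

The network is specified in Definitions 3 and 7 of \cite{Mac}.

\begin{definition}[Simple backpropagation]\label{def:net}
Each node $i$ has an active weight $w_i$, and each ordered pair of nodes, including $i=j$, has a connection weight $w_{ij}$. Each letter $a$ has its own node, also called $a$. The network guesses a node of largest active weight. On receiving $a$ it performs three operations:
\begin{enumerate}
\item \emph{boost}: $w_a\leftarrow\lambda w_a$;
\item \emph{propagate}: $w_j\leftarrow\sum_i w_iw_{ij}$, for all $j$ at once;
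\item \emph{reinforce}: $w_{ia}\leftarrow\lambda w_{ia}$, for all $i$.
\end{enumerate}
\end{definition}

Theorem 1 of \cite{Mac} asserts, for $q\le K$, that the predictions of $\Agg$ can be calculated with $K^K+K$ quantities by an algorithm following these rules. The network exhibited there has $K$ nodes, and hence $K^2+K$ weights.

To keep the refutation independent of conventions, we allow more freedom:
\begin{itemize}
\item The network may have any finite number of nodes, and may perform the three operations in any fixed order.
\item The active vector, or any row $(w_{ij})_j$, may be rescaled by a positive factor at any time.
\item The initial weights may be any nonnegative numbers, provided some active weight is positive and all connections into the nodes of letters are positive.
\end{itemize}
In particular, the equal initial weights of \cite{Mac} are allowed, with or without normalisation.

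\subsubsection*{A Counterexample}

\begin{theorem}\label{thm:false}
Let $K,q\ge2$ and $\lambda>1$. For every such network there is an $m$ for which, on the sequence
\[
0^m\,01\,01\,01\cdots,
\]
the network errs at every $1$, while $\Agg$ makes only finitely many errors. For equal initial weights one can take $m=2$.
\end{theorem}

\begin{IEEEproof}
The ratio $w_{i1}/w_{i0}$ is divided by $\lambda$ at each $0$, multiplied by $\lambda$ at each $1$, and unchanged by rescaling. Choose $m$ so that after $0^m$ we have
\[
w_{i0}>\lambda w_{i1}\quad\text{for all }i.
\]
For equal weights $m=2$ works. The inequalities persist, because no prefix of $0101\cdots$ has more ones than zeros. The active vector never vanishes, since every $w_{i0}$ is positive. So each later propagation leaves $w_0>\lambda w_1$. Only one boost occurs before the next propagation, and hence $w_0>w_1$ from the first of these propagations onward. The network therefore misses every $1$.

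Now take a predictor with two states that are exchanged by every letter, one guessing $0$ and the other guessing $1$. Its other $K-2$ states are unreachable. With the right initial state it makes no error after $0^m$. By (\ref{eq:bound}), the number of errors of $\Agg$ is bounded.
\end{IEEEproof}

The induction in \cite{Mac} fails by the second letter. Its Definition 6 takes the active weights to be the total weights of the predictors currently in each state. Renaming the states permutes $\mathcal P$ and changes no guess, so these $K$ totals are equal after every word. But the three rules, started from equal weights, give $w_0=\lambda w_1$ after the input $00$. The argument treats being in the state with index $a$ as if it were the same as guessing the letter $a$.

\subsubsection*{An Exact Algorithm}

Multiplicative rules do calculate $\Agg$ if the tables are kept apart. As in \cite{Mac}, a \emph{class} consists of the $q^K$ predictors with a given table and initial state.

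\begin{theorem}\label{thm:exact}
For each class keep its current state and $qK$ numbers $w_{ia}$, initially $1$. When $a$ arrives in state $s_j$, multiply the single number $w_{ja}$ by $\lambda$ and move to the next state. Whenever the class is in state $s_j$, its vote for $a$ is
\begin{equation}\label{eq:vote}
w_{ja}\prod_{i\ne j}\sum_{b\in A}w_{ib}.
\end{equation}
Consequently an arithmetic algorithm with at most $qK^3e^KK^{(q-1)K}$ registers outputs the shares of $\Agg$.
\end{theorem}

\begin{IEEEproof}
The member with guesses $(p_1,\ldots,p_K)$ has weight $\prod_iw_{ip_i}$. Summing over the members with $p_j=a$ gives (\ref{eq:vote}).

Two classes cast the same votes if their reachable parts agree up to a renaming that matches the initial states. So we keep one class of each kind and multiply its votes by a constant. A reachable part with $k$ states has $(k-1)!$ labellings in which the initial state is $s_1$. These give distinct tables, since a renaming that fixes the initial state and preserves the table fixes every reachable state. Hence there are at most $k^{qk}/(k-1)!$ kinds with $k$ reachable states. This bound increases with $k$, so
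\[
qK\cdot K\cdot\frac{K^{qK}}{(K-1)!}\le qK^3e^KK^{(q-1)K}
\]
registers suffice, using $K!\ge(K/e)^K$.
\end{IEEEproof}

Two special cases show what a small network does calculate.
\begin{enumerate}
\item \emph{One state.} For $K=1$ the vote for $a$ is $\lambda^{n_a}$, where $n_a$ counts the occurrences of $a$. In Definition \ref{def:net} with $q$ nodes and unit initial weights, $w_{ia}=\lambda^{n_a}$ for every $i$. If propagation is done last, $w_a$ is therefore proportional to $\lambda^{n_a}$. Simple backpropagation is then exactly weighted majority over the one-state predictors. In the original order it gives the same shares one letter late.
\item \emph{One table.} Let $K=q$, fix the initial state, and let the state record the last letter. This class has $K^K$ members, and its shares are $w_{ja}/\sum_bw_{jb}$. They are calculated from $K^2$ connection weights and $K$ indicators of the current state. Here each letter reinforces just one connection.
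\end{enumerate}

\subsubsection*{A Lower Bound}

A different choice of rules cannot reduce the count in Theorem \ref{thm:exact} by much.

\begin{theorem}\label{thm:lower}
Let $K,q\ge2$ and $\lambda>1$. An arithmetic algorithm that outputs the shares of $\Agg$ after every word has at least
\begin{equation}\label{eq:lower}
(q-1)(K-1)K^{K-2}(K^K-K)^{q-2}
\end{equation}
registers.
\end{theorem}

The proof is in the Appendix. For $3\le q\le K$, the bound (\ref{eq:lower}) is at least $2(K^K-K)$, which exceeds $K^K+K$. For example, $q=K=3$ requires at least $288$ registers, while $K^K+K=30$. Since $K^K-K\ge K^K/2$, Theorems \ref{thm:exact} and \ref{thm:lower} together show that for $2\le q\le K$ the least number of registers is $K^{(q-1)K}$, up to a factor $e^{O(K)}$ in either direction.

\section{Discussion}

The purpose of the equivalence in \cite{Mac} was to transfer the guarantee (\ref{eq:bound}) to a neural network. Theorem \ref{thm:false} rules out the guarantee itself for these networks. Their error rate on the given sequence is asymptotically at least one half, although a two-state predictor is eventually perfect. Replacing exact agreement by agreement on almost all steps would therefore not repair the statement.

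The count $K^K+K$ depends on what is counted. It holds for arbitrary encodings, by Section \ref{sec:count}. It fails for arithmetic calculation of the shares when $3\le q\le K$. For $q=2$ our lower bound is $(K-1)K^{K-2}$. This exceeds the $K^2+K$ weights of the network for $K\ge4$, but does not decide whether $K^K+K$ registers suffice. Theorem \ref{thm:lower} also makes no claim about algorithms that only name the winning letter, or that only approximate the shares.

\appendices
\section{Proof of the Lower Bound}

We use three textbook facts \cite{Lang}.
\begin{itemize}
\item Distinct \emph{characters} of a monoid, meaning homomorphisms into $\mathbb R^\times$, are linearly independent (Dedekind and Artin).
\item Any $n>d$ rational functions of $d$ variables over $\mathbb R$ satisfy a nonzero polynomial relation.
\item If a finite-dimensional module has pairwise non-isomorphic simple quotients $V_1,\ldots,V_r$, then its dimension is at least $\sum_i\dim V_i$ (Jordan--H\"older).
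\end{itemize}
We first show that having few registers forces a linear relation among the scores $C_\alpha$. We then find many predictors with no such relation.

Choose a word $u$ for which the set $R=\mathcal P\cdot u$ is as small as possible. Let $M$ be the monoid of words that fix every member of $R$. For any word $x$, the set $R\cdot xu=\mathcal P\cdot uxu$ lies in $R$ and has at least $|R|$ members. So $xu$ permutes $R$, and a positive power of $xu$ lies in $M$. Thus every $x$ has an extension $xx'\in M$. The suitable words $x'$ depend only on the map $R\to\mathcal P$ induced by $x$. There are finitely many such maps, so we may take $|x'|\le B$ for a constant $B$.

\begin{lemma}\label{lem:relation}
Suppose an arithmetic algorithm with $d$ registers outputs the shares. If $n>d$ and $\alpha_0,\ldots,\alpha_n\in R$, then there are integers $k_1,\ldots,k_n$, not all zero, such that
\[
D=\sum_{i=1}^nk_i(C_{\alpha_i}-C_{\alpha_0})
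\]
vanishes on every word.
\end{lemma}

\begin{IEEEproof}
By (\ref{eq:add}), each $\alpha\in R$ gives a character $\chi_\alpha=\lambda^{C_\alpha}$ of $M$. For $x,y\in M$, the same identity gives
\[
Z(uxy)=\sum_\chi c_\chi\,\chi(x)\chi(y),
\]
where $\chi$ runs over the distinct characters so obtained and each $c_\chi$ is a positive constant. By independence, there are words $y_j\in M$ for which the matrix $(\chi(y_j))$ is square and invertible. Hence each $\chi(x)/Z(ux)$ is a fixed linear combination of the ratios $Z(uxy_j)/Z(ux)$.

By (\ref{eq:step}), these ratios are polynomials in the shares that the algorithm outputs as it reads $y_j$ from the register vector $z(ux)$. It can make only finitely many sequences of choices along the $y_j$. Put $\psi_i=\chi_{\alpha_i}/\chi_{\alpha_0}$. It follows that for every $x\in M$, the vector $(\psi_1(x),\ldots,\psi_n(x))$ is the value at $z(ux)$ of one of finitely many rational maps in $d$ variables.

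The coordinates of each such map satisfy a nonzero polynomial relation. The product $Q$ of these polynomials is nonzero, and $Q(\psi_1,\ldots,\psi_n)=0$ on $M$. Monomials in the $\psi_i$ are characters, so two different monomials of $Q$ must agree on $M$. Taking logarithms gives integers $k_i$, not all zero, with $D=0$ on $M$.

It remains to pass from $M$ to all words. The extensions above give
\[
|D(x)|=|D(xx')-D(x)|\le B\sum_i|k_i|.
\]
So the integer-valued function $D$ attains a maximum. Every predictor guesses exactly one letter, whence $\sum_aC_\alpha(xa)=qC_\alpha(x)+1$ and
\[
D(x)=\frac1q\sum_{a\in A}D(xa).
\]
If $D$ is maximal at $x$, it is therefore maximal at every extension of $x$. One such extension lies in $M$, so the maximum is $0$. The same argument applies to $-D$.
\end{IEEEproof}

Let $\mathcal G$ be the set of tables in which
\begin{itemize}
\item the letter $0$ fixes $s_1$ and sends $s_i$ to $s_{i-1}$ for $i\ge2$;
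\item the letter $1$ sends $s_1$ to $s_K$ and $s_2$ to $s_1$;
\item every other letter acts as a nonconstant map.
\end{itemize}
Then $|\mathcal G|=K^{K-2}(K^K-K)^{q-2}$. For $G\in\mathcal G$, words act linearly on the space $V_G$ of formal real combinations of states with coefficient sum zero. This space has the basis $v_i=s_i-s_1$, $2\le i\le K$. Writing $T_x$ for the action of the word $x$, and setting $v_1=0$, we have
\begin{equation}\label{eq:action}
T_0v_i=v_{i-1},\qquad T_1v_2=-v_K.
\end{equation}

\begin{lemma}\label{lem:simple}
The modules $V_G$, $G\in\mathcal G$, are simple and pairwise non-isomorphic.
\end{lemma}

\begin{IEEEproof}
The map $T_0$ is nilpotent with kernel $\mathbb Rv_2$. So a nonzero submodule contains $v_2$. By (\ref{eq:action}) it then contains $v_K$, and hence every $v_i$.

An isomorphism $V_G\to V_{G'}$ preserves the kernel of $T_0$, so after scaling it fixes $v_2$. By (\ref{eq:action}) it fixes every $v_i$. If a letter acts as $g$ in $G$ and as $g'$ in $G'$, we obtain
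\[
g(s)-g(s')=g'(s)-g'(s')
\]
for all states $s,s'$. A nonconstant $g$ allows us, for each $s$, to choose $s'$ with $g(s')\ne g(s)$. Comparing the positive terms gives $g(s)=g'(s)$. Every letter other than $0$ is nonconstant, and $0$ acts alike in all these tables. So $G=G'$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
For $G\in\mathcal G$, $2\le i\le K$ and $a\ne0$, let $\beta_{Gia}$ have table $G$ and initial state $s_1$, and let it guess $a$ at $s_i$ and $0$ elsewhere. The number of these triples is (\ref{eq:lower}). Let $\beta_0$ always guess $0$.

Suppose the algorithm has fewer registers than (\ref{eq:lower}). Apply Lemma \ref{lem:relation} to the predictors $\beta_{Gia}\cdot u$, with $\alpha_0=\beta_0\cdot u$. We obtain coefficients $k_{Gia}$, not all zero, with $D=0$.

Fix $a\ne0$. Define linear forms on combinations of states by $\ell_G(s_1)=0$ and $\ell_G(s_i)=k_{Gia}$ for $i\ge2$. The identity $D(xa)-D(x)=0$ says that
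\[
\sum_{G\in\mathcal G}\ell_G(T_{ux}s_1)=0\quad\text{for every word }x,
\]
where each term uses its own table. In every table, $0^K$ sends all states to $s_1$, and $0^K1$ sends all states to $s_K$. Subtracting the case $x=0^Ky$ from the case $x=0^K1y$ gives
\[
\sum_{G\in\mathcal G}\ell_G(T_yv_K)=0\quad\text{for every word }y.
\]
So $\sum_G\ell_G$ vanishes on the submodule $W$ of $\bigoplus_GV_G$ generated by $(v_K)_{G\in\mathcal G}$. By Lemma \ref{lem:simple}, $W$ projects onto every $V_G$, and these simple quotients are pairwise non-isomorphic. Hence $\dim W\ge\sum_G\dim V_G$, and $W$ is the whole direct sum. Thus $k_{Gia}=\ell_G(v_i)=0$ for all $G$ and $i$. This holds for every $a\ne0$, which is a contradiction.
\end{IEEEproof}

\end{document}
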